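\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sdw}{\mathcal{S}_{\mathrm{dw}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Flow-Free Converse Lyapunov Results for Switched Systems\\ with a Margin on the Switching Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converse Lyapunov theorems for nonlinear switched systems whose switching intervals have lengths in a window $[\tau_1,\tau_2]$ involve either the flows of the subsystems or a continuum of functions indexed by a timer. We remove both features at the price of an arbitrarily small margin $\eps\in(0,\tau_1)$. We give a fixed list of first-order inequalities in at most $50MT/\eps$ functions of the state, where $M$ is the number of modes and $T=\tau_2$ (or $T=\tau_1$ in the dwell-time case $\tau_2=\infty$). For complete, locally Lipschitz vector fields in any dimension, these inequalities are sufficient for global uniform asymptotic stability on $[\tau_1,\tau_2]$ and necessary for it on $[\tau_1-\eps,\tau_2+\eps]$. They describe a step function of the timer whose knots move with the state. Fixed knots are not enough: for $\tau_1<\tau_2<\infty$ and any such margin, some stable smooth planar system has no exponentially decaying Lyapunov function that is a finite combination of fixed functions of the timer. Finally, for a given window, the order $M/\eps$ is optimal among dimension-independent criteria that rest on a comparison argument, already for linear systems. In particular, no such criterion of fixed size is exact.
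\end{abstract}

\section{Introduction}
Switched systems model processes that alternate between finitely many continuous-time laws. Given vector fields $f_1,\dots,f_M:\R^n\to\R^n$, they take the form
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\in\R_+,
\end{equation}
where the \emph{switching signal} $\sigma:\R_+\to\{1,\dots,M\}$ selects the active mode; see~\cite{Lib03} for an introduction.

The appeal of Lyapunov's direct method is that it proves stability without solving the equations. Under arbitrary switching nothing is lost by using it, since uniform stability is equivalent to the existence of one function that decreases along every $f_i$~\cite{Man00}. The situation is less satisfactory when the time between switches is bounded from below (\emph{dwell time}~\cite{Morse}), or confined to a window $[\tau_1,\tau_2]$.

Two kinds of converse results are available for these classes. The first goes back to Wirth~\cite{Wirth05}. It was developed for windows by Protasov and Kamalov~\cite{ProKam23} in the linear case and by Della Rossa~\cite{DR24} in the nonlinear case. It uses finitely many functions, but its inequalities contain the flows of the subsystems. The second kind comes from the theory of hybrid systems, see~\cite{CTG08} and, for linear systems on Banach spaces,~\cite{BFP26}. Its inequalities are infinitesimal, but the unknown depends on a timer, and thus amounts to a continuum of functions of the state.

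Conditions that are both finite and flow-free are usually obtained by expanding the dependence on the timer in a fixed basis, piecewise linear~\cite{AllSha11,XiaXia14,DPA22} or polynomial~\cite{Briat15}. For linear modes, sufficiently fine expansions recover the conditions with flows, with a size that depends on the matrices~\cite{Xiang15,Xiang16}. For nonlinear modes, the presence of the flows is singled out as a difficulty in~\cite[Remark~2]{DR24}, and the remedy proposed there is only sufficient. Della Rossa and Tanwani~\cite{DRT25} did obtain a flow-free converse theorem. It concerns a stronger property, tied to average dwell time, which they show is not implied by dwell-time stability. To our knowledge, it has remained open whether nonlinear stability under a window or a dwell time can always be proved by finitely many functions of the state, through inequalities of a prescribed form that do not contain the flows.

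In this manuscript we answer this question for systems that remain stable when the window is enlarged by some $\eps\in(0,\tau_1)$. The vector fields are complete and locally Lipschitz. We write $T=\tau_2$ if $\tau_2<\infty$ and $T=\tau_1$ otherwise.
\begin{itemize}
\item Theorem~\ref{thm:main} is a flow-free converse theorem with at most $50MT/\eps$ functions. This number does not depend on the dimension, the Lipschitz constants, the overshoot or the decay rate. The inequalities come from a discretization of the timer whose knots depend on the state. With $K$ cells per mode, they determine the minimal dwell time of every system up to a relative error $O(1/K)$.
\item Theorem~\ref{thm:fixed} shows that, when $\tau_1<\tau_2<\infty$, exponentially decaying expansions in a fixed basis admit no such converse, even if the basis and its size are chosen after the system.
\item Theorems~\ref{thm:lower} and~\ref{thm:linear} bound from below the size of every criterion based on a comparison argument (Definition~\ref{def:cert}). For $n\ge5$ and $\eps\le\tau_1/24$, the worst-case number of functions has order $\min\{n,M\tau_1/\eps\}$. The constants are absolute for dwell time, and depend only on $\tau_2/\tau_1$ for windows. Linear systems of large dimension already require order $M\tau_1/\eps$.
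\end{itemize}
Earlier lower bounds, such as~\cite{AhmJun16,MCS23}, concern the degree or the number of pieces of a Lyapunov function taken from a given template. Ours allow arbitrary continuous functions.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the nonlinear results and Section~\ref{sec:linear} the linear ones. Section~\ref{sec:concl} concludes, and the constructions that involve a single flow are collected in the Appendix.

\smallskip\noindent\emph{Notation:} We set $\R_+=[0,\infty)$, $X=\R^n\setminus\{0\}$ and $\cI=\{1,\dots,M\}$, with $M\ge2$. The classes $\cK_\infty$ and $\mathcal{KL}$ are the usual ones. ``Smooth'' means $\cC^\infty$, and $\ii$ is the imaginary unit.

\section{Preliminaries}\label{sec:prelim}
We work throughout under the same hypothesis as~\cite{DR24}.
\begin{assumption}\label{ass}
Each $f_i$ is locally Lipschitz, vanishes at the origin, and is forward and backward complete. Its flow is denoted by $\Phi_i:\R\times\R^n\to\R^n$.
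\end{assumption}
The set $X$ is invariant under each flow. For such a vector field $f$, with flow $\Phi$, and for $u:X\to\R$, we write $L_fu(x)=\frac{d}{dt}u(\Phi(t,x))|_{t=0}$. We denote by $\cD(f)$ the set of locally Lipschitz $u:X\to\R$ for which $L_fu$ exists everywhere and is continuous. For these functions $L_fu(x)$ is the directional derivative of $u$ at $x$ along the vector $f(x)$, so it can be evaluated without knowing the flow. We abbreviate $L_i=L_{f_i}$.

Let $0<\tau_1<\infty$ and $\tau_1\le\tau_2\le\infty$. The class $\Sdw(\tau_1,\tau_2)$ consists of the right-continuous, piecewise constant signals all of whose maximal intervals of constancy have length in $[\tau_1,\tau_2]$. The solution of~\eqref{eq:sys} starting at $x$ is denoted by $\Phi_\sigma(t,x)$.
\begin{defn}
System~\eqref{eq:sys} is \emph{globally uniformly asymptotically stable} (GUAS) on a class of signals if there is $\beta\in\mathcal{KL}$ with $|\Phi_\sigma(t,x)|\le\beta(|x|,t)$ for all $\sigma$ in the class, $x\in\R^n$ and $t\ge0$. It is \emph{uniformly exponentially stable} (UES) if one can take $\beta(r,t)=cre^{-\rho t}$ with $\rho>0$.
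\end{defn}

Our starting point is the converse result with flows of~\cite[Theorem~1]{DR24}, whose construction originates in~\cite{Wirth05}. We recall the argument in the form that we need.
\begin{prop}\label{prop:flow}
If~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1,\tau_2)$, there are continuous $U_i:X\to\R$ and $\alpha_1,\alpha_2\in\cK_\infty$ with $\alpha_1(|x|)\le U_i(x)\le\alpha_2(|x|)$ and
\[
U_j(\Phi_i(t,x))\le e^{-t}U_i(x)\qquad\text{for all }x\in X,\ j\ne i\text{ and finite }t\in[\tau_1,\tau_2].
\]
If $\tau_2=\infty$, the last inequality also holds for $j=i$ and all $t\ge0$.
\end{prop}
\begin{proof}
By Sontag's lemma~\cite[Proposition~7]{Son98} there are $\alpha_1,\alpha_2\in\cK_\infty$ with $\alpha_1(\beta(r,t))\le e^{-2t}\alpha_2(r)$. Let $U_i(x)$ be the supremum of $e^t\alpha_1(|\Phi_\sigma(t,x)|)$ over $t\ge0$ and admissible $\sigma$ with $\sigma(0)=i$. The bounds are immediate. The inequalities follow by placing an interval of mode $i$ and length $t$ in front of a signal. For $x$ in a compact subset of $X$, only a bounded range of $t$ matters and all solutions stay in a common ball. Gronwall's inequality then gives equicontinuity in $x$, so $U_i$ is continuous.
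\end{proof}

To compare different flow-free criteria we need to isolate what they have in common. The next definition is a permissive form of the comparison method for vector Lyapunov functions~\cite{Bel62}.
\begin{defn}\label{def:cert}
Let $\bV:X\to\R^N$ be continuous. A \emph{$\bV$-spliced solution} for $\sigma$ is a right-continuous curve $x:\R_+\to X$ that has finitely many jumps on bounded intervals, solves~\eqref{eq:sys} between them, and satisfies $\bV(x(t))=\bV(x(t^-))$ at each jump. The map $\bV$ is a \emph{direct certificate of size $N$} on a class of signals if, for every signal in the class, every $\bV$-spliced solution tends to $0$.
\end{defn}
\begin{rem}[Scope of the definition]
Suppose that a criterion imposes pointwise relations between $|x|$, finitely many functions, and their derivatives along the $f_i$. Collect the functions in a map $\bV$. Along a spliced solution, $\bV(x(t))$ is continuous and obeys the same relations as along a true solution. Hence a stability proof that uses only these two facts shows that $\bV$ is a direct certificate. This covers the classical conditions $L_iV_i\le-\lambda V_i$, $V_j\le\mu V_i$, as well as the fixed-basis conditions cited above, where $\bV$ lists the coefficient functions. The relations may be nonlinear and may depend on the system. Conditions that contain the flows are not covered. The identity map is a direct certificate of size $n$ for every GUAS system, but it merely restates the problem.
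\end{rem}

\section{Main Results}\label{sec:main}
\subsection{Lyapunov Conditions with Moving Knots}
Recall that $T=\tau_2$ if $\tau_2<\infty$, and $T=\tau_1$ if $\tau_2=\infty$.
\begin{defn}\label{def:family}
A \emph{moving-knot family of order $K$} for the window $[\tau_1,\tau_2]$ consists of the $2M(K+1)$ functions
\[
V_i,\quad W_{i,1},\dots,W_{i,K},\quad\theta_{i,0},\dots,\theta_{i,K}\ \in\cD(f_i),\qquad i\in\cI,
\]
subject to the following conditions. There are $\alpha_1,\alpha_2\in\cK_\infty$ such that, at every $x\in X$, for all $i\ne j$ and $1\le k\le K$,
\begin{subequations}\label{eq:C}
\begin{align}
&\alpha_1(|x|)\le V_i\le\alpha_2(|x|),\qquad\alpha_1(|x|)\le W_{i,k}\le\alpha_2(|x|),\label{eq:Ca}\\
&\theta_{i,0}\le\theta_{i,1}\le\dots\le\theta_{i,K},\qquad\theta_{i,0}<0,\qquad\theta_{i,K}>T,\label{eq:Cb}\\
&(\theta_{i,k}-\theta_{i,k-1})\,(L_iW_{i,k}-W_{i,k})\le0,\label{eq:Cc}\\
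&(1-L_i\theta_{i,k})\,(W_{i,k+1}-W_{i,k})\le0\qquad\text{if }k<K,\label{eq:Cd}\\
&W_{i,k}\le V_i\qquad\text{if }\theta_{i,k-1}\le0,\label{eq:Ce}\\
&V_j\le e^{-2T}W_{i,k}\qquad\text{if }\theta_{i,k}\ge\tau_1.\label{eq:Cf}
\end{align}
When $\tau_2=\infty$ we require in addition
\begin{equation}\label{eq:Cg}
L_iV_i\le-V_i.
\end{equation}
\end{subequations}
\end{defn}
One should think of the step function of the timer $s$ that equals $W_{i,k}(x)$ on the cell $\theta_{i,k-1}(x)<s<\theta_{i,k}(x)$. Condition~\eqref{eq:Cc} limits its growth inside a cell, but leaves $W_{i,k}$ free while the cell is collapsed. Condition~\eqref{eq:Cd} says that the timer can cross a knot only towards a smaller or equal value. The factor in~\eqref{eq:Cf} outweighs the growth that~\eqref{eq:Cc} allows.

\subsection{Converse Lyapunov Result}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0<\tau_1<\infty$ and $\tau_1\le\tau_2\le\infty$.
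\begin{enumerate}
\item[(i)] If there is a moving-knot family for $[\tau_1,\tau_2]$, then~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1,\tau_2)$, and the functions of the family form a direct certificate on this class.
\item[(ii)] If $0<\eps<\tau_1$ and~\eqref{eq:sys} is GUAS on $\Sdw(\tau_1-\eps,\tau_2+\eps)$, then there is a moving-knot family for $[\tau_1,\tau_2]$ of order
\[
K=\lfloor18T/\eps\rfloor+6 .
\]
It has at most $50MT/\eps$ functions. They are $\cC^r$ on $X$ if the vector fields are, for $1\le r\le\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $\bV$ list the functions of the family, and let $x(\cdot)$ be a $\bV$-spliced solution. This includes all nonzero true solutions. Consider a time interval spent in mode $i$, and shift it to $[0,\bar t]$. Assume first that $\bar t\le T$. Set
\[
w_k(t)=W_{i,k}(x(t)),\qquad\xi_k(t)=\theta_{i,k}(x(t))-t .
\]
These functions are continuous and piecewise $\cC^1$, and $\xi_0<0<\xi_K$ on $[0,\bar t]$. By Sard's theorem there are numbers $u$ arbitrarily close to $0$, with $\xi_0<u<\xi_K$, that no $\xi_k$ attains at a critical point, a jump time or an endpoint. For such $u$, the equations $\xi_k(t)=u$ have finitely many solutions, which we call crossing times. At any other time there is a unique index $k(t)$ with $\xi_{k(t)-1}(t)<u<\xi_{k(t)}(t)$. This index is locally constant, and by~\eqref{eq:Cc} the function $e^{-t}w_{k(t)}(t)$ is nonincreasing between crossing times.

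At a crossing time, the indices with $\xi_k=u$ form a range $p,\dots,q$ with $1\le p\le q<K$. The functions $\xi_p\le\dots\le\xi_q$ touch at that time, so they have the same derivative, which is nonzero. If it is negative, $k(t)$ passes from $p$ to $q+1$, and~\eqref{eq:Cd} gives $w_{q+1}\le\dots\le w_p$. If it is positive, $k(t)$ passes from $q+1$ to $p$, and~\eqref{eq:Cd} gives $w_p\le\dots\le w_{q+1}$. Therefore $w_{k(\bar t)}(\bar t)\le e^{\bar t}w_{k(0)}(0)$.

Let $u\to0$ along a sequence for which $(k(0),k(\bar t))$ is a constant pair $(k,l)$. In the limit, $\theta_{i,k-1}(x(0))\le0$ and $\theta_{i,l}(x(\bar t))\ge\bar t$. By~\eqref{eq:Ce} we have $w_l(\bar t)\le e^{\bar t}V_i(x(0))$. With~\eqref{eq:Ca} and~\eqref{eq:Cf} this gives
\begin{equation}\label{eq:step}
\alpha_1(|x(\bar t)|)\le e^{2T-\bar t}V_i(x(0)),\qquad V_j(x(\bar t))\le e^{-\bar t}V_i(x(0))\quad\text{if }\bar t\ge\tau_1,\ j\ne i.
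\end{equation}
If $\tau_2=\infty$ and $\bar t>T$, the same estimates follow by using~\eqref{eq:Cg} on $[0,\bar t-T]$ and~\eqref{eq:step} on the remaining interval. Applying them to successive switching intervals, we obtain
\[
\alpha_1(|x(t)|)\le e^{2T-t}\alpha_2(|x(0)|)\qquad\text{for all }t\ge0,
\]
which proves (i).

\smallskip
(ii) Let $h=\eps/18$, and take the functions $U_i$ of Proposition~\ref{prop:flow} for the enlarged window. Fix $\Lambda\ge1+2/h$ with $\Lambda(\tau_1-\eps)\ge4+3T+5h$. Choose smooth $\tilde a_i:X\to\R$ with $|\tilde a_i-\Lambda\log U_i|\le1$, and put
\[
a_i=\tilde a_i\quad\text{if }\tau_2<\infty,\qquad a_i(x)=\frac1h\int_0^h\tilde a_i(\Phi_i(s,x))\,ds\quad\text{if }\tau_2=\infty .
\]
Define $V_i=e^{a_i}$. If $\tau_2=\infty$, then $L_ia_i\le(2-\Lambda h)/h\le-1$, which is~\eqref{eq:Cg}. In both cases $a_j\le\Lambda\log U_j+1$. For $t\in[\tau_1-17h,T+17h]$ and $s\in[0,h]$, the number $t-s$ lies in the enlarged window. Thus $U_j(\Phi_i(t,x))\le e^{-(\tau_1-\eps)}U_i(\Phi_i(s,x))$ for $j\ne i$, and so
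\begin{equation}\label{eq:slack}
a_j(\Phi_i(t,x))\le a_i(x)-(2+3T+5h),\qquad j\ne i,\quad t\in[\tau_1-17h,T+17h].
\end{equation}

We now fix $i$ and eliminate the flow from~\eqref{eq:slack}. Write $x\cdot t=\Phi_i(t,x)$ and $L=L_i$, and set
\[
b(x)=\max\{a_j(x\cdot t)\mid j\ne i,\ t\in[\tau_1,T]\},\qquad b^{[r]}(x)=\max_{|t|\le r}b(x\cdot t).
\]
The main ingredient is Lemma~\ref{lem:stair} in the Appendix. It replaces $b$ by a function $G$ that looks like a staircase along orbits, and provides a bounded clock $z$ that runs at unit speed wherever $G$ is steep. Precisely, $G,z\in\cD(f_i)$ have the required regularity and satisfy
\begin{gather}
b^{[3h]}-1\le G\le b^{[14h]}+1,\qquad|z|\le2h,\qquad Lz\le1,\label{eq:S1}\\
|LG(y)|\ge1\ \Longrightarrow\ Lz(y\cdot t)=1\text{ for all }t\in[0,h].\label{eq:S2}
\end{gather}
For $0\le k\le K$ let $s_k=(k-3)h$ and $x_k=x\cdot(-s_k)$. Note that $T+2h<s_K\le T+3h$. Define
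\[
\theta_{i,k}(x)=s_k+z(x_k),\qquad W_{i,k}(x)=\exp\big(G(x_k)-s_k+1+3T+3h\big).
\]
We check the conditions in turn.

\emph{Conditions~\eqref{eq:Cb} and~\eqref{eq:Cc}.} We have $\theta_{i,0}\le-h$ and $\theta_{i,K}>T$. Since $x_{k-1}=x_k\cdot h$,
\[
\theta_{i,k}(x)-\theta_{i,k-1}(x)=\int_0^h\big(1-Lz(x_k\cdot t)\big)\,dt\ge0 .
\]
If $LW_{i,k}(x)>W_{i,k}(x)$, then $LG(x_k)>1$, and this integral vanishes by~\eqref{eq:S2}.

\emph{Condition~\eqref{eq:Cd}.} We have $L\theta_{i,k}(x)=Lz(x_k)\le1$. If the inequality is strict, \eqref{eq:S2} gives $|LG|<1$ on the arc from $x_{k+1}$ to $x_k$. Then $G(x_{k+1})\le G(x_k)+h$, that is, $W_{i,k+1}(x)\le W_{i,k}(x)$.

\emph{Condition~\eqref{eq:Ce}.} If $\theta_{i,k-1}(x)\le0$, then $-2h\le s_k\le3h$. By~\eqref{eq:S1} and~\eqref{eq:slack},
\[
\log W_{i,k}(x)\le b^{[17h]}(x)+2+3T+5h\le a_i(x).
\]

\emph{Condition~\eqref{eq:Cf}.} If $\theta_{i,k}(x)\ge\tau_1$, then $\tau_1-2h\le s_k\le T+3h$. Since $x=x_k\cdot s_k$, we get $b^{[3h]}(x_k)\ge a_j(x)$ for $j\ne i$. Hence $\log W_{i,k}(x)\ge a_j(x)+2T$.

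\emph{Condition~\eqref{eq:Ca}.} By completeness, $|\Phi_i(t,x)|$ tends to $0$ as $x\to0$ and to $\infty$ as $|x|\to\infty$, uniformly for bounded $t$. By~\eqref{eq:S1}, the positive continuous functions $V_i$ and $W_{i,k}$ have the same two limits. They therefore admit common $\cK_\infty$ bounds.

Finally, $2M(K+1)\le M(36T/\eps+14)\le50MT/\eps$, because $T>\eps$.
\end{proof}

In the dwell-time case we obtain an error estimate that is uniform over all systems.
\begin{cor}\label{cor:dwell}
Let Assumption~\ref{ass} hold. Let $\tau^*\in[0,\infty]$ be the infimum of the $\tau>0$ for which~\eqref{eq:sys} is GUAS on $\Sdw(\tau,\infty)$. Let $\tau^*_K$ be the infimum of the $\tau>0$ for which there is a moving-knot family of order $K$ for $[\tau,\infty]$. For every $K>24$,
\[
\tau^*\le\tau^*_K\le\Big(1+\frac{18}{K-24}\Big)\tau^* .
\]
\end{cor}
\begin{proof}
The first inequality is Theorem~\ref{thm:main}(i). If $\tau>\frac{K-6}{K-24}\tau^*$ and $\eps=18\tau/(K-6)$, then $\tau-\eps>\tau^*$, and Theorem~\ref{thm:main}(ii) gives a family of order $K$.
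\end{proof}

\begin{rem}[Numerical verification]
All the conditions in~\eqref{eq:C} can be checked pointwise from the vector fields. For given knots, \eqref{eq:Cc}--\eqref{eq:Cg} are linear in the $V_i$ and $W_{i,k}$, but they are not jointly convex in all the unknowns, and we do not propose an algorithm for solving them. Letting a mesh follow the fronts of a solution is a familiar idea in numerical analysis~\cite{MilMil81}.
\end{rem}

\subsection{Failure of Fixed Bases}
We call $U(s,x)$ \emph{separable} if $U(s,x)=\sum_{k=1}^N\phi_k(s)U_k(x)$ for some finite $N$ and bounded functions $\phi_k$.
\begin{thm}\label{thm:fixed}
Let $0<\tau_0<\tau_1<\tau_2<\infty$. There is a planar system with two smooth modes, satisfying Assumption~\ref{ass} and GUAS on $\Sdw(\tau_0,\tau_3)$ for every finite $\tau_3\ge\tau_0$, for which the following objects do not exist together:
\begin{enumerate}
\item[(a)] continuous $V_1,V_2$ with lower and upper $\cK_\infty$ bounds, and $\rho>0$, such that $V_j(\Phi_i(t,x))\le e^{-\rho t}V_i(x)$ for $j\ne i$ and $t\in[\tau_1,\tau_2]$;
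\item[(b)] a separable $U:[0,\tau_1]\times X\to\R_+$ such that $U(0,\cdot)\le V_1$, $V_2\le U(\tau_1,\cdot)$, and every function $t\mapsto U(s+t,\Phi_1(t,x))$ is nonincreasing.
\end{enumerate}
\end{thm}
Objects (a) and (b) would be supplied by separable timer-dependent Lyapunov functions, that is, by $U_i(s,x)$ with $\cK_\infty$ bounds such that $\partial_sU_i+L_iU_i\le-\rho U_i$ on $[0,\tau_2]\times X$ and $U_j(0,\cdot)\le U_i(s,\cdot)$ for $s\in[\tau_1,\tau_2]$ and $j\ne i$. They would also be supplied by the conditions of~\cite[Theorem~1]{DR24} when these are verified through~\cite[Lemma~4]{DR24}. Both schemes therefore fail for this system, however fine the discretization, while Theorem~\ref{thm:main} applies with $\eps=\tau_1-\tau_0$.
\begin{proof}
Put $\eta=\tau_0/4$ and $P=2\tau_1$. We use coordinates $(r,\varphi)\in\R\times\R/P\Z$, with $x=e^{r}e^{2\pi\ii\varphi/P}$. Choose a smooth $B:\R\to\R$ with $B(\varphi+P)=B(\varphi)-1$ and
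\[
-1\le B\le0\text{ on }[0,P],\qquad B(0)=B(3\eta)=0,\qquad B=-1\text{ on }[\eta,2\eta]\cup[4\eta,P].
\]
Choose a smooth $\chi\ge0$ with $\chi(r)=0$ for $r\le0$ and $\chi(r)=r$ for $r\ge1$, and let $\Psi$ be its flow on $\R$. The two modes are
\[
f_1:\quad\dot r=B'(\varphi)\chi(r),\ \ \dot\varphi=1;\qquad\qquad f_2:\quad\dot r=-1,\ \ \dot\varphi=P/(\tau_2-\tau_1).
\]
They are complete, and they are smooth because they are linear near the origin.

In mode 1 we have $r(t)=\Psi(B(\varphi+t)-B(\varphi),r(0))$, where $\varphi$ is the initial angle. The increment of $B$ is at most $1$ for $t\ge0$, and at most $0$ for $t\ge\tau_0$. So a complete interval of mode 1 does not increase $r$, and one of mode 2 lowers it by at least $\tau_0$. On $\Sdw(\tau_0,\tau_3)$ this gives $r(t)\le\Psi(1,r(0)-\tau_0\lfloor t/(2\tau_3)\rfloor)$, which implies GUAS.

Suppose that (a) and (b) hold. By Lemma~\ref{lem:rank} in the Appendix there is a constant $C$ with
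\[
V_2(\Phi_1(2\eta,x))\le C\max_{t\in[0,\eta]}V_1(\Phi_1(t,x))\qquad\text{for all }x\in X.
\]
For $r\ge e$, apply this at $x=(r/e,\eta)$. We obtain $V_2(r,3\eta)\le CV_1(r/e,\varphi')$ for some $\varphi'\in[\eta,2\eta]$.

Fix an integer $q\ge1$ with $Ce^{-\rho q\tau_1}\le1$. An interval of mode 2 with length in $[\tau_1,\tau_2]$ can produce any change of angle. We can therefore go from the angle $3\eta$ to the angle $\varphi'$ through admissible intervals in modes $2,1,2,\dots,1,2$, where each of the $q$ intervals of mode 1 runs from the angle $\tau_1$ to the angle $2\tau_1$. Since $B'=0$ there, this sequence lowers $r$ by at most $(q+1)\tau_2$, by an amount independent of the initial radius. Hence it reaches $(r/e,\varphi')$ from a point $(r',3\eta)$ with $r'\le r/e+(q+1)\tau_2$. By (a),
\[
V_2(r,3\eta)\le Ce^{-\rho q\tau_1}V_2(r',3\eta)\le V_2(r',3\eta).
\]
There is $r_0\ge e$ such that $r'\le r-1$ whenever $r\ge r_0$. Iterating, we find that $V_2(r,3\eta)$ never exceeds the supremum of $V_2$ on $\{|x|\le e^{r_0}\}$. This contradicts the $\cK_\infty$ bounds.
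\end{proof}

\subsection{Optimality of the Number of Functions}\label{sec:lower}
A direct certificate on $\Sdw(\tau_1,\tau_2)$ is also one on the smaller class $\Sdw(\tau_1,\tau_1)$. The next result therefore applies to every window.
\begin{thm}\label{thm:lower}
Let $M\ge2$, $n\ge5$, $0<\eps\le\tau_1/24$ and $d=(M-1)\lfloor\tau_1/(24\eps)\rfloor$. There is a system on $\R^n$ with $M$ globally Lipschitz modes, smooth on $X$, that is UES on $\Sdw(\tau_1-\eps,\infty)$ and for which every direct certificate on $\Sdw(\tau_1,\tau_1)$ has size at least $\min\{d,n-4\}$.
\end{thm}
We prepare the proof in a way that also serves in Section~\ref{sec:linear}. Rescale time so that $\tau_1=1$, and set
\[
J=\lfloor1/(24\eps)\rfloor,\qquad\omega=J+\tfrac13,\qquad r_k=\tfrac12+\tfrac{k-1}{2\omega}\quad(1\le k\le J).
\]
Consecutive terms of $0,r_1,\dots,r_J,1$ differ by at least $1/(2\omega)>8\eps$. We index the coordinates of the cube $Q=[-1,1]^d$ as $q_{i,k}$, with $1\le i<M$ and $1\le k\le J$. The following lemma uses the Borsuk--Ulam theorem in the same way as lower bounds for nonlinear widths do~\cite{DHM89}.
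\begin{lemma}\label{lem:loops}
Suppose that a continuous map $\iota:Q\to X$ satisfies
\begin{equation}\label{eq:loops}
\begin{aligned}
\Phi_i(r_k,\iota(q))&=\Phi_M(r_k-1,\iota(q))&&\text{if }q_{i,k}=1,\\
\Phi_i(r_k-1,\iota(q))&=\Phi_M(r_k,\iota(q))&&\text{if }q_{i,k}=-1.
\end{aligned}
\end{equation}
Then every direct certificate on $\Sdw(1,1)$ has size at least $d$.
\end{lemma}
\begin{proof}
Let $\bV:X\to\R^N$ be continuous, with $N<d$. By the Borsuk--Ulam theorem there is $q\in\partial Q$ such that $x=\iota(q)$ and $y=\iota(-q)$ satisfy $\bV(x)=\bV(y)$. After exchanging $q$ and $-q$ if necessary, some $q_{i,k}$ equals $1$.

Starting at $x$, follow mode $i$ for time $r_k$ and mode $M$ for time $1-r_k$. By~\eqref{eq:loops} this returns to $x$. Jump to $y$, and follow mode $M$ for time $r_k$ and mode $i$ for time $1-r_k$. This returns to $y$. Jump to $x$ and repeat. Each mode is then active for exactly one unit of time in turn. Started at a switching instant, this curve is a periodic $\bV$-spliced solution in $X$, so $\bV$ is not a direct certificate.
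\end{proof}
Next we prescribe how the logarithm of the norm evolves along an orbit. Choose smooth $1$-periodic functions $\phi_k\ge0$ such that $\phi_k(r_k)=1$ and $\phi_k$ vanishes, in $[0,1]$, outside the open interval between the two neighbours of $r_k$. By the spacing of the $r_k$, we can arrange that $\sum_k\phi_k\le1$ and $|\phi_k'|\le1/(8\eps)$. Choose also a smooth, odd, nondecreasing $\Gamma$ with $\Gamma(y+3)=\Gamma(y)+1$ and $\Gamma=\frac12$ on $[\eps,3-\eps]$. For $p\in[-1,1]^J$ put
\[
u_p=2\eps\sum_kp_k\phi_k,\qquad F_p(y)=-y+(1-2\eps)\Gamma(y)+u_p(y).
\]
Then $F_p(0)=0$, $F_p(r_k)=\frac12-r_k-\eps+2\eps p_k$ and $F_p(r_k-1)=\frac12-r_k+\eps+2\eps p_k$. Hence
\begin{equation}\label{eq:match}
F_p(r_k)=F_0(r_k-1)\ \text{ if }p_k=1,\qquad F_p(r_k-1)=F_0(r_k)\ \text{ if }p_k=-1.
\end{equation}
The function $u_p$ is $1$-periodic, with $|u_p|\le2\eps$ and $|u_p'|\le\frac12$. So for all $y,y'\in\R$, $\chi\in[0,1]$ and $t\ge0$,
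\begin{equation}\label{eq:gain}
-t+\chi\big[(1-2\eps)(\Gamma(y+t)-\Gamma(y))+u_p(y'+t)-u_p(y')\big]\le g(t),
\end{equation}
where $g(t)=-t+(1-2\eps)\lceil t/3\rceil+\min\{4\eps,|t-1|/2\}$. We have $g\le-\eps/2$ on $[1-\eps,3]$, and $g(t)\le-2t/3+7/6$ for all $t\ge0$. Consequently
\begin{equation}\label{eq:g}
g(t)\le2\quad\text{for }t\ge0,\qquad g(t)\le-\eps t/6\quad\text{for }t\ge1-\eps.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $n=d+4$, and write $x=(z_1,z_2,v)\in\mathbb C^2\times\R^d$. Put $\varsigma_i=1$ for $i<M$ and $\varsigma_M=-1$, and consider the rotations
\[
R_i(t)x=(e^{2\pi\ii t}z_1,\ e^{2\pi\ii\varsigma_i\omega t}z_2,\ v).
\]
Since $\omega(2r_k-1)\in\Z$, we have $R_i(r_k)=R_M(r_k-1)$ and $R_i(r_k-1)=R_M(r_k)$ for $i<M$.

Where $z_1z_2\ne0$, write $z_l=|z_l|e^{2\pi\ii\varphi_l}$ and $y_i=3(\varsigma_i\varphi_2-J\varphi_1)\in\R/3\Z$. Both $\varphi_1$ and $y_i$ have unit speed along $R_i$. Define $p_i(x)\in[-1,1]^J$ by $p_{i,k}=\sin(\frac\pi2v_{i,k}/|z_1|)$ for $i<M$, and $p_M=0$. Let $\chi(x)\in[0,1]$ be a smooth function of the ratio $|z_1z_2|/|x|^2$, equal to $0$ when the ratio is small and to $1$ when it is at least $1/(d+2)$. Set $f_i(0)=0$ and
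\[
f_i(x)=\dot R_i(0)x+\Big(-1+\chi(x)\big[(1-2\eps)\Gamma'(y_i)+u'_{p_i(x)}(\varphi_1)\big]\Big)x .
\]
These fields are smooth on $X$ and positively homogeneous of degree one, hence globally Lipschitz. The point $\Phi_i(t,x)$ is a positive multiple of $R_i(t)x$, so $\chi$ and $p_i$ are constant along orbits. By~\eqref{eq:gain}, $|\Phi_i(t,x)|\le e^{g(t)}|x|$ for $t\ge0$. By~\eqref{eq:g}, the system is UES on $\Sdw(1-\eps,\infty)$.

For $\iota(q)=(1,1,q)$ we have $\Phi_i(t,\iota(q))=e^{F_{p_i}(t)}R_i(t)\iota(q)$ for all $t\in\R$, where $p_{i,k}=\sin(\frac\pi2q_{i,k})$. Thus~\eqref{eq:match} gives~\eqref{eq:loops}, and Lemma~\ref{lem:loops} applies.

If $n>d+4$, add unused coordinates to $v$. If $n<d+4$, restrict the system to the invariant subspace on which all but $n-4$ chosen coordinates of $v$ vanish. The proof of Lemma~\ref{lem:loops} then applies to the corresponding cube of dimension $n-4$.
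\end{proof}

\begin{cor}\label{cor:order}
Let $M\ge2$, $n\ge5$ and $0<\eps\le\tau_1/24$. Consider the systems on $\R^n$ with $M$ modes that satisfy Assumption~\ref{ass} and are GUAS on $\Sdw(\tau_1-\eps,\tau_2+\eps)$. Let $N^*$ be the least $N$ such that each of them has a direct certificate of size at most $N$ on $\Sdw(\tau_1,\tau_2)$. Then
\[
\frac1{96}\min\Big\{n,\frac{M\tau_1}{\eps}\Big\}\le N^*\le\min\Big\{n,\frac{50MT}{\eps}\Big\}.
\]
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and from the identity certificate. The lower bound follows from Theorem~\ref{thm:lower}, since $n-4\ge n/5$ and $d\ge M\tau_1/(96\eps)$.
\end{proof}

\section{Linear Case}\label{sec:linear}
We now take $f_i(x)=A_ix$. For bounded windows a margin is then automatic, so Theorem~\ref{thm:main} becomes an equivalence.
\begin{cor}
Let $0<\tau_1\le\tau_2<\infty$. A switched linear system is UES on $\Sdw(\tau_1,\tau_2)$ if and only if it has a smooth moving-knot family of some order for $[\tau_1,\tau_2]$.
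\end{cor}
\begin{proof}
Suppose that the system is GUAS on $\Sdw(\tau_1,\tau_2)$. Then for some $m$, every transition matrix over $m$ consecutive switching intervals has norm at most $1/2$. By compactness, the bound $3/4$ holds on a slightly larger window, and the system is UES on that window. Both implications now follow from Theorem~\ref{thm:main}.
\end{proof}
The number of functions cannot be bounded over all linear systems, for our criterion or for any other direct one. This is so even when a single quadratic function proves stability through inequalities with flows.
\begin{thm}\label{thm:linear}
Let $M\ge2$, $0<\eps\le\tau_1/24$ and $d=(M-1)\lfloor\tau_1/(24\eps)\rfloor$. There are $\rho>0$ and matrices $A_1,\dots,A_M$, of a size depending on $M$ and $\tau_1/\eps$, with the following properties.
\begin{enumerate}
\item[(i)] In the Euclidean norm, $\|e^{A_it}\|\le e^{-\rho t}$ for all $i$ and all $t\ge\tau_1-\eps$. In particular, the system is UES on $\Sdw(\tau_1-\eps,\infty)$.
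\item[(ii)] Every direct certificate on $\Sdw(\tau_1,\tau_1)$ has size at least $d$.
\end{enumerate}
\end{thm}
\begin{proof}
We keep the normalization and notation of Section~\ref{sec:lower}. With $\gamma=1-(1-2\eps)/3$, the function $F_p(y)+\gamma y$ is $3$-periodic. Let $H$ be the space of real $3$-periodic trigonometric polynomials of degree at most $D$. Define an operator $A$ and a family of inner products on $H$ by
\[
(e^{At}\xi)(y)=e^{-\gamma t}\xi(y-t),\qquad\langle\xi,\xi'\rangle_p=\int_0^3e^{2(F_p(y)+\gamma y)}\xi(y)\xi'(y)\,dy .
\]
Then $\|e^{At}\xi\|_p^2=\int_0^3e^{2(F_p(y+t)+\gamma y)}\xi(y)^2dy$. By~\eqref{eq:gain}, $\|e^{At}\|_p\le e^{g(t)}$ for $t\ge0$ and every $D$.

Let $\xi_D\in H$ be the Dirichlet kernel, normalized by $\int_0^3\xi_D^2=1$. Its square is a Fej\'er kernel, so its mass concentrates at $0$ modulo $3$. As $D\to\infty$ we thus have
\begin{equation}\label{eq:gram}
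\|e^{At}\xi_D\|_p\to e^{F_p(t)},\qquad\langle e^{At}\xi_D,e^{As}\xi_D\rangle_p\to0\quad\text{if }t-s\notin3\Z .
\end{equation}

Fix $p\in\{-1,1\}^J$. Put $t_0=t_0'=0$ and, for $1\le k\le J$,
\[
(t_k,t_k')=(r_k,r_k-1)\ \text{ if }p_k=1,\qquad(t_k,t'_k)=(r_k-1,r_k)\ \text{ if }p_k=-1.
\]
Each of the lists $(t_k)$ and $(t'_k)$ consists of distinct points of $(-1,1)$. Consider the Gram matrix of the vectors $e^{At_k}\xi_D$ for $\langle\cdot,\cdot\rangle_p$, and that of the vectors $e^{At'_k}\xi_D$ for $\langle\cdot,\cdot\rangle_0$. By~\eqref{eq:match} and~\eqref{eq:gram}, they converge to the same positive diagonal matrix. For large $D$ we can therefore define an isomorphism
\[
P_p:(H,\|\cdot\|_p)\to(H,\|\cdot\|_0),\qquad P_pe^{At_k}\xi_D=e^{At'_k}\xi_D\quad(0\le k\le J),
\]
which maps the orthogonal complement of the first family isometrically onto that of the second. Its condition number tends to $1$. Fix $D$ so that this number is at most $e^{\eps/24}$ for all $p\in\{-1,1\}^J$, and let $B_p=P_pAP_p^{-1}$. Using $P_p\xi_D=\xi_D$ and~\eqref{eq:g}, we obtain
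\begin{equation}\label{eq:B}
e^{B_pt_k}\xi_D=e^{At'_k}\xi_D,\qquad\|e^{B_pt}\|_0\le e^{\eps/24-\eps t/6}\le e^{-\eps t/12}\quad\text{for }t\ge1-\eps.
\end{equation}

Take as state space the orthogonal sum of copies of $(H,\|\cdot\|_0)$, one for each vertex $\nu$ of $Q$. Writing $\nu_i=(\nu_{i,k})_{k}$, set
\[
A_i=\bigoplus_\nu B_{\nu_i}\ \ (i<M),\qquad A_M=\bigoplus_\nu A,\qquad\iota(q)=\Big(\prod_{i,k}(1+\nu_{i,k}q_{i,k})\;\xi_D\Big)_\nu .
\]
In an orthonormal basis, (i) holds with $\rho=\eps/12$. The scalar coefficients in $\iota(q)$ add up to $2^d$, so $\iota(q)\ne0$. If $q_{i,k}=\pm1$, only the blocks with $\nu_{i,k}=q_{i,k}$ can be nonzero. On those blocks, the first identity in~\eqref{eq:B} is exactly~\eqref{eq:loops}. Lemma~\ref{lem:loops} gives (ii).
\end{proof}
Letting $\eps\to0$, we see that for every window and every $N$, some two-mode linear system is UES on $\Sdw(\tau_1,\tau_2)$ and has no direct certificate of size $N$ on that class. The margin in Theorem~\ref{thm:main} is thus unavoidable for a direct criterion of fixed size.

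\section{Conclusion}\label{sec:concl}
Up to a margin $\eps$ on the switching intervals, uniform stability under a window or a dwell time is captured by finitely many first-order inequalities on the state space, whose form and number do not depend on the vector fields. For a given window, order $1/\eps$ functions per mode suffice in every dimension, and no comparison argument can manage with a smaller order in all dimensions. We have not tried to optimize the constants. The gap of a factor proportional to $\tau_2/\tau_1$ in Corollary~\ref{cor:order} remains open, as does the design of numerical methods for~\eqref{eq:C}.

\appendix
\section{Technical Lemmas}
Throughout the Appendix, $f$ is one vector field as in Assumption~\ref{ass}. We write $x\cdot t$ for its flow and $L=L_f$. An \emph{arc of length $\ell$} is a piece of orbit $x\cdot[0,\ell]$, so length refers to time. Closed sets are closed in $X$. A function is called \emph{regular} if it belongs to $\cD(f)$ and is $\cC^r$ whenever $f$ is $\cC^r$ on $X$.

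We first solve the equation $Lz=1$ on two kinds of closed sets. Solvability on sets that trap no orbit is a classical theme, see~\cite[Section~6.4]{DuiHor72}.
\begin{lemma}\label{lem:clock}
\begin{enumerate}
\item[(i)] If a closed set $Y$ contains no arc of length $\ell>0$, there is a regular $z$ with $0\le z\le\ell$ and $Lz\le1$ on $X$, and $Lz=1$ on $Y$.
\item[(ii)] If $m$ and $Lm$ are continuous on $X$ and $\delta>0$, there is a regular $\lambda$ with $L\lambda=1$ on $\{|Lm|\ge\delta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i) let $Z=X$. In case (ii) let $Y=\{|Lm|\ge\delta\}$, $Z=\{|Lm|\le\delta/2\}$ and $\ell=1$. In both cases, neither of the arcs $y\cdot[0,\ell]$ and $y\cdot[-\ell,0]$ is contained in $Y$ when $y\in Z$.

Take a smooth $\kappa_0\ge0$ with zero set $Y$. The smaller of its integrals over these two arcs is a positive continuous function $\mu(y)$ on $Z$. The values of $1/\mu$ on $Z\cap(x\cdot[-\ell,\ell])$ are bounded locally uniformly in $x$. Multiplying $\kappa_0$ by a smooth positive majorant of these values, we get a smooth $\kappa\ge0$ that vanishes on $Y$ and has integral at least $1$ over both arcs, for every $y\in Z$.

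Fix a smooth nonincreasing $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For smooth $\psi$ put
\[
I_\pm[\psi](x)=\int_0^\infty\psi(x\cdot(\pm t))\,\chi\big(k_\pm(t,x)\big)\,dt,\qquad k_\pm(t,x)=\int_0^t\kappa(x\cdot(\pm s))\,ds .
\]
Suppose that the integrand vanishes for large $t$, locally uniformly in $x$. Then $I_\pm[\psi]$ is regular, and a shift of the integration variable gives
\begin{equation}\label{eq:LI}
LI_\pm[\psi](x)=\mp\Big(\psi(x)+\kappa(x)\int_0^\infty\psi(x\cdot(\pm t))\,\chi'\big(k_\pm(t,x)\big)\,dt\Big).
\end{equation}

(i) Take $z=I_-[1]$. The integrand lies in $[0,1]$ and vanishes for $t\ge\ell$. The claims on $Lz$ follow from~\eqref{eq:LI}.

(ii) Take a smooth $\psi$ equal to $0$ on $\{m\,Lm\le-1\}$ and to $1$ on $\{m\,Lm\ge1\}$. Suppose that $t\ge2$ and $\chi(k_\pm(t,x))\ne0$. The arc between $x$ and $x\cdot(\pm t)$ must miss $Z$, since otherwise it would contain a unit arc with an endpoint in $Z$. Along it, $Lm$ therefore has constant sign and $|Lm|>\delta/2$. If also $\delta t/2\ge|m(x)|+2/\delta$, it follows that $\pm m\,Lm\ge1$ at $x\cdot(\pm t)$. So the integrands of $I_-[\psi]$ and $I_+[1-\psi]$ vanish for large $t$, locally uniformly in $x$. By~\eqref{eq:LI}, the function $\lambda=I_-[\psi]-I_+[1-\psi]$ satisfies $L\lambda=\psi+(1-\psi)=1$ on $Y$.
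\end{proof}

The next lemma is the reason why Theorem~\ref{thm:main} does not depend on the system. Its first step uses the fact, well known in nonlinear signal smoothing~\cite{Roh05}, that a running maximum followed by a shorter running minimum produces a locally monotone function.
\begin{lemma}\label{lem:stair}
For every continuous $b:X\to\R$ and every $h>0$, there are regular functions $G$ and $z$ that satisfy~\eqref{eq:S1} and~\eqref{eq:S2}.
\end{lemma}
\begin{proof}
\emph{Step 1: a locally monotone function.} Let $c_0(x)=\min_{|t|\le5h}b^{[11h]}(x\cdot t)$. This function is continuous, and $b^{[6h]}\le c_0\le b^{[11h]}$. We claim that $\gamma(t)=c_0(x\cdot t)$ is monotone on every interval of length $10h$.

Fix $t$, and let $t'\in[t-5h,t+5h]$ satisfy $b^{[11h]}(x\cdot t')=\gamma(t)$. Then $\gamma\le\gamma(t)$ on $[t'-5h,t'+5h]$, which contains $t$. On the other hand, the closed set $\{s\mid b^{[11h]}(x\cdot s)\ge\gamma(t)\}$ is a union of intervals of length $22h$, and it contains $[t-5h,t+5h]$. Shortening the component of $t$ by $5h$ at each finite end gives a closed interval of length at least $12h$ that contains $t$ and on which $\gamma\ge\gamma(t)$.

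Now let $t_1<t<t_2$ with $t_2-t_1\le10h$. Each of the two intervals just found contains $t_1$ or $t_2$. So $\gamma(t)$ is neither strictly below nor strictly above both $\gamma(t_1)$ and $\gamma(t_2)$, which proves the claim.

Put $m(x)=\int_{-5h}^{5h}c_0(x\cdot t)\,dt$, so that $Lm(x)=c_0(x\cdot5h)-c_0(x\cdot(-5h))$. By monotonicity,
\begin{equation}\label{eq:osc}
|Lm(x)|\text{ is the oscillation of }c_0\text{ on }x\cdot[-5h,5h].
\end{equation}

\emph{Step 2: definition of $G$.} Let $\delta=\min\{1,h/10\}$, and take $\lambda$ from Lemma~\ref{lem:clock}(ii). Choose a smooth $c_1$ with $|c_1-c_0|\le\delta$. Choose a smooth $3h$-periodic $\zeta$ with $|\zeta|\le2h$ and $\zeta(u)=u$ for $|u|\le h$. Define the regular functions
\[
c(x)=\frac1{2h}\int_{-h}^hc_1(x\cdot t)\,dt,\qquad q(x)=\frac1h\int_0^h\zeta(\lambda(x\cdot t))\,dt,\qquad G(x)=c\big(x\cdot(-q(x))\big).
\]
We have $|q|\le2h$ and
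\[
Lq(x)=\frac{\zeta(\lambda(x\cdot h))-\zeta(\lambda(x))}{h},\qquad LG(x)=(1-Lq(x))\;Lc\big(x\cdot(-q(x))\big).
\]
In particular $|Lq|\le4$. Since $G(x)$ is an average of values of $c_1$ on $x\cdot[-3h,3h]$, we get $b^{[3h]}-1\le G\le b^{[14h]}+1$.

\emph{Step 3: every arc $x\cdot[0,4h]$ contains an arc of length $h$ on which $|LG|<1$.} Suppose first that $|Lm|\ge\delta$ on $x\cdot[0,5h]$. Then $\lambda(x\cdot t)=\lambda(x)+t$ for $t\in[0,5h]$, and there is $t_0\in[0,3h]$ with $\lambda(x\cdot t_0)\in-h+3h\Z$. On $x\cdot[t_0,t_0+h]$ we have $Lq=1$, and hence $LG=0$.

Otherwise $|Lm(x\cdot t_1)|<\delta$ for some $t_1\in[0,5h]$. Take a closed interval of length $h$ inside $[0,4h]\cap[t_1-2h,t_1+2h]$. For $t$ in this interval, the factor $Lc$ in $LG(x\cdot t)$ is a difference of two values of $c_1$ on $x\cdot[t_1-5h,t_1+5h]$, divided by $2h$. By~\eqref{eq:osc}, $|LG(x\cdot t)|\le5\cdot3\delta/(2h)<1$.

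\emph{Step 4: definition of $z$.} The set $Y=\{y\cdot t\mid|LG(y)|\ge1,\ t\in[0,h]\}$ is closed. The final point of the arc found in Step 3 does not belong to $Y$, so $Y$ contains no arc of length $4h$. Apply Lemma~\ref{lem:clock}(i) with $\ell=4h$, and subtract $2h$ from the resulting function.
\end{proof}

The last lemma shows that a separable function also bounds the growth over very short intervals of a mode, whatever the length it was designed for.
\begin{lemma}\label{lem:rank}
Let $U:[0,\tau]\times X\to\R_+$ be separable, and suppose that every function $t\mapsto U(s+t,x\cdot t)$ is nonincreasing. For each $\eta\in(0,\tau/2]$ there is a constant $C$ such that
\[
U(\tau,x\cdot2\eta)\le C\sup_{t\in[0,\eta]}U(0,x\cdot t)\qquad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
Let $\mu$ denote the supremum. The functions $u_t=U(\cdot,x\cdot t)$ lie in the span $E$ of $\phi_1,\dots,\phi_N$. On $E$ consider the seminorms $\|\phi\|_s=\sup_{[0,s]}|\phi|$. Choose an integer $m$ such that $h=\tau/m$ satisfies $Nh\le\eta$. Since $U$ is nonnegative and nonincreasing along the curves in the statement,
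\begin{equation}\label{eq:transport}
\|u_{t+h}\|_{s+h}\le\max\{\mu,\|u_t\|_s\}\qquad\text{for }0\le t\le\eta-h,\quad0\le s\le\tau-h .
\end{equation}
Start from $\|u_0\|_0\le\mu$, and raise $s$ from $0$ to $\tau$ in $m$ steps of size $h$. The kernel of $\|\cdot\|_s$ shrinks at no more than $N$ of these steps. At those steps use~\eqref{eq:transport}, which increases $t$ by $h$. At every other step the two seminorms have the same kernel and are therefore equivalent, so we keep $t$ and lose a constant factor. We arrive at $\|u_{t_*}\|_\tau\le C\mu$, with $t_*\le\eta$ and $C$ independent of $x$. Finally,
\[
U(\tau,x\cdot2\eta)\le U(\tau-2\eta+t_*,\,x\cdot t_*)\le C\mu .\qedhere
\]
\end{proof}

\end{document}
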